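# Counting matroid bases and normalizing DPPs with a nearly optimal number of queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Determinantal point processes (DPPs) and random matroid bases are basic models for choosing $k$ diverse items out of $n$. Sampling from them has become very cheap, but the cost of estimating their normalizing constants has remained unknown. We determine this cost, up to logarithmic factors, in the standard query model for each.

Counting the bases of a rank-$k$ matroid to relative error $\varepsilon$ takes $\tilde\Theta(n+k^2/\varepsilon^2)$ independence queries, whenever $n\ge 2k$ and $\varepsilon$ is not exponentially small in $k$. Since sampling a basis takes $\tilde O(n)$ queries, counting is unconditionally quadratically harder than sampling. The algorithm is built on nested uniform subsamples and has an elementary analysis. It also counts the forests of a dense graph in nearly linear time.

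For a DPP with kernel $\mathbf L$ and expected size at most $k$, estimating $\det(\mathbf I+\mathbf L)$ takes $\tilde\Theta(\min\{n^2,\ nk+k^2\sqrt n/\varepsilon\})$ kernel entries.

## 1 Introduction

Many tasks in machine learning and combinatorics call for a random set of items that are not redundant with one another. When redundancy is measured by a positive semi-definite (PSD) $n\times n$ kernel $\mathbf L$, the usual model is $\mathrm{DPP}(\mathbf L)$. It gives a set $S\subseteq[n]$ probability $\det(\mathbf L_S)/\det(\mathbf I+\mathbf L)$, and its expected size is $d_{\rm eff}(\mathbf L)=\mathrm{tr}\,\mathbf L(\mathbf I+\mathbf L)^{-1}$. When redundancy is all-or-nothing, as for linear dependence or cycles in a graph, the model is a uniformly random basis of a matroid.

Each model poses two computational problems: drawing a sample, and estimating the normalizing constant. The second is needed to evaluate a likelihood or to count. We say that an algorithm *$\varepsilon$-estimates* $Z$ if it returns $\hat Z$ with $|\ln\hat Z-\ln Z|\le\varepsilon$ with probability at least $3/4$. It accesses a kernel by reading entries, and a matroid by asking whether a set is independent.

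**Sampling versus counting.** Intermediate sampling draws a DPP sample from a small random pool of items [2]. Calandriello, Dereziński and Valko [1] showed that a uniform pool can be used, so that many items are never read. Anari, Liu and Vuong [4] reduced the pool to $\tilde O(k)$ items after preprocessing. They also observed that pools this small no longer preserve the normalizing constant.

For general matroids, polynomial-time approximate counting is due to Anari, Liu, Oveis Gharan and Vinzant [5]. Simulated annealing [7] needs $\tilde O(k/\varepsilon^2)$ samples, and the mixing bound of [6] supplies each with $\tilde O(n)$ queries. Anari and Dereziński [3] used intermediate sampling to separate $n$ from $1/\varepsilon^2$, at the price of a polynomial in $k$.

| Method | Independence queries |
|---|---|
| Annealing [7] with the walk of [6] | $nk/\varepsilon^2$ |
| Intermediate sampling [3] | $(n+1/\varepsilon^2)\cdot\mathrm{poly}(k)$ |
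| **This paper, upper and lower bound** | $n+k^2/\varepsilon^2$ |

*Table 1: Cost of counting the bases of a matroid, omitting logarithmic factors.*

These results leave two questions open.

1. Is the overhead of counting over sampling real? It is necessary for algorithms that see only samples [8]. But for several spin systems, algorithms that use more structure break the quadratic barrier [9, 10].
2. What is the optimal joint dependence on $n$, $k$ and $\varepsilon$?

**Main contribution: the query complexity of counting bases.** For a matroid $M$ of rank $k\geq1$ on $[n]$ and $\zeta\in[0,1]$, let
$$Z_\star=\sum_{S\text{ independent}}\zeta^{\,k-|S|},\qquad 0^0=1 .$$
This is the number of bases when $\zeta=0$, and the number of independent sets when $\zeta=1$.

**Theorem 1.** *Let $\zeta\in[0,1]$ and $0<\varepsilon\le1/5$.*

*(a) An algorithm running in time polynomial in $n$ and $1/\varepsilon$ can $\varepsilon$-estimate $Z_\star$ with*
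$$O\big(n\log(2k)+k^2\varepsilon^{-2}\log^6(n/\varepsilon)\big)\ \text{ queries.}$$

*(b) If $n\ge2k$ and $\varepsilon\ge2^{-k/8}$, every randomized algorithm that $\varepsilon$-estimates $Z_\star$ needs, in the worst case,*
$$\Omega\big(n+k^2\varepsilon^{-2}/\log^6(k/\varepsilon)\big)\ \text{ queries.}$$

Some restriction on $\varepsilon$ is needed in (b), because $2^n$ queries determine the matroid.

The algorithm is also fast on explicit inputs. It estimates the number of forests of a graph $(V,E)$ in time $\tilde O(|E|+|V|^2/\varepsilon^2)$. Annealing with the forest sampler of [6] takes $\tilde O(|E||V|/\varepsilon^2)$.

**A quadratic separation.** A basis can be sampled with $\tilde O(n)$ queries (Proposition 1). For $n=2k$ and constant $\varepsilon$, Theorem 1 shows that counting takes $\tilde\Theta(n^2)$. So the overhead in the first question is real, whatever the algorithm does with its queries.

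**Normalizing a DPP.** For kernels the answer has a different shape.

**Theorem 2.** *Let $1\le k\le n$ be an integer and $0<\varepsilon\le1/5$. The number of entries needed to $\varepsilon$-estimate $\det(\mathbf I+\mathbf L)$, over all PSD kernels with $d_{\rm eff}(\mathbf L)\le k$, is*
$$\tilde\Theta\big(\min\{n^2,\ nk+k^2\sqrt n/\varepsilon\}\big).$$
*The lower bound loses no logarithmic factors, and the algorithm runs in polynomial time.*

Once $n\ge k^2/\varepsilon^2$, the normalizer therefore costs about as many entries as one Nyström approximation. Nyström approximations alone give upper and lower bounds on it [22], but these can differ by a factor exponential in $k$.

**Scope.** Theorem 1(b) concerns independence queries; the complexity with unrestricted rank queries remains open. Theorem 2 concerns the random-size DPP, and we do not treat the normalizer of the fixed-size $k$-DPP. Running times count real arithmetic and draws of standard random variables at unit cost. Complete proofs are in the appendices.

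## 2 Counting bases with nested uniform intermediate samples

This section presents the algorithm behind Theorem 1(a).

**Notation.** We write $r$ and $\mathrm{cl}$ for rank and closure, and $S+e$ for $S\cup\{e\}$. Let $H=\sum_{i\le n}1/i$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(n/\varepsilon)$.

### 2.1 Background: annealing

Annealing connects the target to a trivial distribution by a path of distributions, and estimates the ratios of consecutive normalizing constants from samples. The usual analysis multiplies the total number of samples by the worst cost of one sample. We construct a path on which samples are expensive only where few of them are needed.

The path gives artificial weights to incomplete solutions, in the spirit of Jerrum, Sinclair and Vigoda [11]. Their weights are learned by sampling. Ours are read off from uniform subsamples of the items.

### 2.2 Weighting a set by its greedy completion

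Give each item an independent label $u_e$, uniform on $\{1/n,2/n,\dots,1\}$. Then $\mathbb E[1/u_e]=H$, and the sets $U_t=\{e:u_e\le t\}$ are nested uniform samples.

**Definition 1.** For $s>0$ and an independent set $S$, let
$$\nu_s(S)=\max\Big\{\prod_{f\in C}\max\{\zeta,\ s/u_f\}\ :\ C\cap S=\emptyset,\ S\cup C\text{ is a basis}\Big\}.$$
Set $\nu_s(S)=0$ for dependent $S$. Let $Z(s)=\sum_S\nu_s(S)$ and $\pi_s=\nu_s/Z(s)$.

For every $s$, the maximum is attained by the greedy completion $C(S)$, which scans the items by increasing label. For large $s$, $\pi_s$ is concentrated on $\emptyset$. As $s\downarrow0$, $Z(s)$ decreases to $Z_\star$. Define
$$B_0=C(\emptyset),\qquad \tau_e(S)=\min\{t\ge0: e\in\mathrm{cl}(S\cup U_t)\},\qquad x_e=\tau_e(\emptyset),\qquad X=\sum_e x_e .$$

**Lemma 1.** *With expectations taken over the labels, and $1/0=\infty$:*

*(a) For independent $S$ and $e\notin S$, we have $\ \nu_s(S+e)/\nu_s(S)=\min\{1/\zeta,\ \tau_e(S)/s\}\le x_e/s$.*

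*(b) $\mathbb E X\le2kH$.*

*(c) $\ln(Z(s)/Z_\star)$ is nonnegative and has expectation at most $skH$.*

Part (b) follows from Karger's sampling lemma [12]. The point of Definition 1 is that the three properties hold together.

We sample from $\pi_s$ with the continuous-time *birth–death chain*. Each item of $S$ leaves at rate 1, and each $e\notin S$ joins at rate $\nu_s(S+e)/\nu_s(S)$. The chain is irreducible on the independent sets and reversible for $\pi_s$.

**Lemma 2.** *For all labels and all $s>0$, the birth–death chain has spectral gap at least 1.*

The proof combines two known tools: a Bochner identity for birth–death chains [13, 14], and the ultrametric property of gross-substitutes valuations [15]. The link between such valuations and log-concavity appears in [16]. We give the short argument in full.

**Lemma 3.** *Given $B_0$, all the $x_e$ can be computed with $O(n\log(2k))$ queries. After that, the chain can be run for time $T$ from any state with $O((k+TX/s)\log(2k))$ expected queries.*

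This adapts Eppstein's offline algorithm for dynamic minimum spanning trees [17]. It applies because the items proposed to the chain can be drawn in advance.

### 2.3 Overall query complexity

We use annealed importance sampling [18]. Let
$$J=\lceil\log_2(40000\,nkH/\varepsilon^2)\rceil,\qquad a_j=2^{-j}\cdot100n/\varepsilon,\qquad N_j=\lceil 2\cdot10^5\,Jk\min\{1,a_jH\}/\varepsilon^2\rceil .$$
Phase $j\in\{0,\dots,J-1\}$ moves from $a_j$ to $a_{j+1}$ in $N_j$ steps of equal ratio. Call the resulting sequence $s_0>\dots>s_N$, and put $T=\ln(24000N/\varepsilon^2)$.

> **Algorithm 1: estimating $Z_\star$**
>
> 1. Draw the labels. Compute $B_0$ and all the $x_e$.
> 2. Set $S_0=\emptyset$ and $\hat Z=\nu_{s_0}(\emptyset)$.
> 3. For $i=0,\dots,N-1$:
>    - multiply $\hat Z$ by $\nu_{s_{i+1}}(S_i)/\nu_{s_i}(S_i)$;
>    - run the chain for $\pi_{s_{i+1}}$ from $S_i$ for time $T$, and call the result $S_{i+1}$.
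> 4. Return $\hat Z$.

**Proof sketch for Theorem 1(a).** Consider a phase with $s\le1$. By Lemmas 1(b), 2 and 3, a fresh sample costs $\tilde O(k/s)$ queries. By Lemma 1(c), $\ln Z(s)$ has only $\tilde O(sk)$ left to fall, so $\tilde O(sk/\varepsilon^2)$ samples suffice. The parameter $s$ cancels, and the phase costs $\tilde O(k^2/\varepsilon^2)$. A phase with $s>1$ uses $\tilde O(k/\varepsilon^2)$ samples at $\tilde O(k)$ queries each. Appendix A gives the details.

**Counting without looking at all items.** The term $n$ comes only from line 1. As in [1], we can avoid it by replacing the item-specific bounds $x_e$ with one uniform bound.

**Corollary 1.** *Suppose that $k$ is given and that $M$ has $D$ disjoint bases, where $D$ need not be known. Then $Z_\star$ can be $\varepsilon$-estimated so that, on the success event, both the number of queries and the number of items they involve are $\tilde O(nk/(D\varepsilon^2))$.*

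## 3 A matching lower bound via hidden non-bases

We first record the cost of sampling, which is a direct consequence of [6].

**Proposition 1.** *A basis within total variation distance $\delta$ of uniform can be sampled with $O(n\log(n/\delta)\log(2k))$ queries.*

For counting, we use a family of matroids in which many sets can be declared dependent without affecting one another. The construction is due to Knuth [19], with the code of Graham and Sloane [20].

**Lemma 4.** *For $b\ge2$ there is a family $\mathcal C$ of at least $4^b/(6b^2)$ subsets of $[2b]$, each of size $b$, with the following property. For every $\mathcal H\subseteq\mathcal C$, the sets of size at most $b$ that are not in $\mathcal H$ are the independent sets of a rank-$b$ matroid.*

**Proof sketch for Theorem 1(b).** Take a direct sum of about $k/b$ such matroids, with $b=\Theta(\log(k/\varepsilon))$. In each one, put every member of $\mathcal C$ into $\mathcal H$ by a coin flip. Changing the bias of the coin by $\theta=\tilde\Theta(\varepsilon/k)$ changes each summand slightly, and these changes multiply to a factor of at least $e^{3\varepsilon}$.

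A query can involve a coin from every summand. However, its answer is settled by the first dependent summand, so it reveals at most two new coins on average. Detecting the bias therefore takes $\Omega(1/\theta^2)$ queries. See Appendix B.

Strong lower bounds for counting bases were known for deterministic algorithms [21]. The bound here holds for randomized algorithms.

## 4 Normalizing a DPP from few kernel entries

### 4.1 Correcting a Nyström approximation

We use one result as a black box.

**Proposition 2** (Musco and Musco [23]). *Let $\lambda>0$ and $d\ge\max\{2,d_{\rm eff}(\mathbf L/\lambda)\}$. With probability at least $0.99$, a polynomial-time algorithm reads $O(nd\log d)$ entries and returns a PSD matrix $\hat{\mathbf L}$ with $\hat{\mathbf L}\preceq\mathbf L\preceq\hat{\mathbf L}+\lambda\mathbf I$.*

Let $\mathbf R=\mathbf L-\hat{\mathbf L}$ and $\mathbf K=\hat{\mathbf L}(\mathbf I+\hat{\mathbf L})^{-1}$. The matrix $\mathbf K$ is known, and each entry of $\mathbf R$ costs one query.

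For the analysis, choose vectors with $\mathbf a_i^\top\mathbf a_j=\mathbf K_{ij}$, $\mathbf b_i^\top\mathbf b_j=\mathbf R_{ij}$ and $\mathbf a_i^\top\mathbf b_j=0$ for all $i,j$. Define
$$\mathbf X_i=\mathbf a_i\mathbf b_i^\top+\mathbf b_i\mathbf a_i^\top+\mathbf b_i\mathbf b_i^\top,\qquad \mathbf X=\sum_i\mathbf X_i,\qquad \ell_i=\mathbf K_{ii}+\mathbf R_{ii},\qquad \ell=\sum_i\ell_i .$$
Appendix C shows that $\det(\mathbf I+\mathbf L)=\det(\mathbf I+\hat{\mathbf L})\det(\mathbf I+\mathbf X)$. Items with $\ell_i=0$ contribute nothing and are ignored.

A *sketch* is the average of $m=\lceil3k/\lambda\rceil$ independent matrices $(\ell/\ell_i)\mathbf X_i$, where $i$ is drawn with probability $\ell_i/\ell$.

**Lemma 5.** *Suppose $\lambda\le1/16$ and $\mathbf 0\preceq\mathbf R\preceq\lambda\mathbf I$. For $p\ge2$ and independent sketches $\mathbf Y_1,\dots,\mathbf Y_p$, the quantity $\mathrm{tr}(\mathbf Y_1\cdots\mathbf Y_p)$ can be computed from $pm^2$ entries. Its mean is $\mathrm{tr}\,\mathbf X^p$ and its variance is at most $48\,pk\lambda^3(6\lambda)^{p-2}$.*

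> **Algorithm 2: estimating $\ln\det(\mathbf I+\mathbf L)$**
>
> 1. Set $\lambda=\min\{1/16,\ \varepsilon\sqrt n/k\}$ and $P=\lceil\log_2(8k/\varepsilon)\rceil$. If $k/\lambda>n$, read $\mathbf L$ and return the exact value.
> 2. Compute $\hat{\mathbf L}$ and read the diagonal of $\mathbf L$.
> 3. With fresh sketches for every term, form $\Gamma=\sum_{p=2}^P\frac{(-1)^{p-1}}{p}\mathrm{tr}(\mathbf Y_1\cdots\mathbf Y_p)$.
> 4. Let $\bar\Gamma$ be the average of $\lceil1600k\lambda^3/\varepsilon^2\rceil$ independent copies of $\Gamma$.
> 5. Return $\ln\det(\mathbf I+\hat{\mathbf L})+\mathrm{tr}\,\mathbf R+\bar\Gamma$.

Removing a low-rank part before estimating the rest is the idea of Hutch++ [24]. Estimating spectral moments by cycles of inner products appears in [25]. The factor $\lambda^3$ in Lemma 5 is what makes this combination optimal for entry queries.

### 4.2 Optimality

The hard kernels place the items in hidden classes, like those used in [26] to prove bounds of order $nk$ for kernel regression and clustering.

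**Lemma 6.** *Let $c_1,\dots,c_n$ be independent and uniform in $[G]$. An adaptive procedure asks at most $q$ questions of the form "is $c_i=c_j$?" with $i\ne j$. Call an item* matched *if it appears in a question answered yes. The expected number of matched items is at most $8q/G$.*

With $q\ll nG$ entries, most items are never matched. We let each such item carry an unseen bit that moves the log-determinant by about $k^2/(nG)$. Together these bits leave an uncertainty of order $k^2/(G\sqrt n)$, which exceeds $\varepsilon$ for a suitable $G\asymp k^2/(\varepsilon\sqrt n)$. Appendix D gives the proof.

## A Correctness and efficiency of Algorithm 1

### A.1 Proof of Lemma 1 (the weights)

**(a)** If $e\in\mathrm{cl}(S)$, both sides of the equality are zero. Otherwise $S+e$ is independent. The greedy completion satisfies $|C(S)\cap U_t|=r(S\cup U_t)-|S|$, so for every $t$,
$$|C(S)\cap U_t|-|C(S+e)\cap U_t|=\mathbf 1[e\in\mathrm{cl}(S\cup U_t)]=\mathbf 1[t\ge\tau_e(S)].$$
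The labels of $C(S+e)$ are therefore those of $C(S)$ with one copy of $\tau_e(S)$ removed. Hence the ratio equals $1/\max\{\zeta,s/\tau_e(S)\}$. The inequality holds because $\tau_e(S)$ is nonincreasing in $S$.

**(b)** We have $x_e=\frac1n\sum_{i=0}^{n-1}\mathbf 1[e\notin\mathrm{cl}(U_{i/n})]$. For $t=i/n>0$,
$$t\Pr[e\notin\mathrm{cl}(U_t)]\le t\Pr[e\notin\mathrm{cl}(U_t-e)]=\Pr[e\in U_t,\ e\notin\mathrm{cl}(U_t-e)].$$
Items for which the last event occurs lie in every basis of $U_t$, so there are at most $k$ of them. Thus the expected number of items outside $\mathrm{cl}(U_t)$ is at most $k/t$. Summing over $i$ gives $\mathbb EX\le1+kH\le2kH$.

**(c)** Nonnegativity follows from $\nu_s(S)\ge\zeta^{k-|S|}$. For the upper bound, let $I=S\cup\{f\in C(S):s/u_f>\zeta\}$. This set is independent, and $\nu_s(S)=\zeta^{k-|I|}\prod_{f\in I\setminus S}s/u_f$. Summing over all pairs $S\subseteq I$ gives
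$$Z(s)\le\sum_{I\text{ independent}}\zeta^{k-|I|}\prod_{f\in I}(1+s/u_f).$$
The labels are independent, so $\mathbb EZ(s)\le Z_\star(1+sH)^k$. Jensen's inequality finishes the proof. ∎

### A.2 Proof of Lemma 2 (spectral gap)

Write $\nu=\nu_s$ and $\pi=\pi_s$. Fix an independent $S$, and let $e,f,g$ range over the items outside $\mathrm{cl}(S)$. Define $\rho_S(e,e)=0$ and
$$\rho_S(e,f)=\frac{\nu(S)\,\nu(S+e+f)}{\nu(S+e)\,\nu(S+f)}\qquad(e\ne f).$$
Lemma 1(a) and $\tau_e(S+f)\le\tau_e(S)$ give $\rho_S\in[0,1]$.

**Step 1: the matrix $[1-\rho_S(e,f)]$ is PSD.** We claim that for distinct $e,f,g$,
$$\nu(S+e+f)\,\nu(S+g)\le\max\{\nu(S+f+g)\,\nu(S+e),\ \nu(S+e+g)\,\nu(S+f)\}.\tag{1}$$
Add to $M$ a parallel copy of every item $h$, with weight $\max\{\zeta,s/u_h\}$, and give the original items weight 1. Then $\nu(I)$ is the largest product weight of a basis whose set of original items is $I$.

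Assume that the left side of (1) is positive, and take optimal bases $B_1$ for $S+e+f$ and $B_2$ for $S+g$. Since $e\in B_1\setminus B_2$, symmetric exchange [27] gives $h\in B_2\setminus B_1$ such that $B_1-e+h$ and $B_2-h+e$ are both bases. The exchange preserves the product of the two weights. There are two cases:

- If $h=g$, the new sets of original items are $S+f+g$ and $S+e$.
- If $h$ is a copy, they are $S+f$ and $S+e+g$.

This proves (1).

Inequality (1) says that $\rho_S(e,f)\le\max\{\rho_S(e,g),\rho_S(f,g)\}$. So for every $t\geq0$, the relation $\rho_S(e,f)\le t$ is an equivalence relation, and its indicator matrix is PSD. Integrating over $t\in[0,1]$ gives the matrix $[1-\rho_S(e,f)]$.

**Step 2: the Bochner identity.** For a function $F$ on independent sets, let $D_e(S)=F(S+e)-F(S)$. The generator is $\mathcal LF=F^+-F^-$, where
$$F^+(S)=\sum_{e\notin \mathrm{cl}(S)}\frac{\pi(S+e)}{\pi(S)}D_e(S),\qquad F^-(S)=\sum_{e\in S}D_e(S-e).$$
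The Dirichlet form is $\mathcal E=-\mathbb E_\pi[F\mathcal LF]=\sum_{S,e}\pi(S+e)D_e(S)^2$.

When $e\neq f$ and $S+e+f$ is independent, put $\Delta=D_e(S+f)-D_e(S)$, which is symmetric in $e$ and $f$. Abbreviate $D_e=D_e(S)$. Expanding the products and reindexing gives
$$\begin{aligned}
\mathbb E_\pi[(F^+)^2]&=\sum_S\sum_{e,f}\frac{\pi(S+e)\pi(S+f)}{\pi(S)}D_eD_f,\\
\mathbb E_\pi[(F^-)^2]&=\mathcal E+\sum_S\sum_{e\ne f}\pi(S+e+f)(D_e+\Delta)(D_f+\Delta),\\
2\,\mathbb E_\pi[F^+F^-]&=\sum_S\sum_{e\ne f}\pi(S+e+f)\big[(D_e+\Delta)D_f+(D_f+\Delta)D_e\big].
\end{aligned}$$
Adding the first two lines and subtracting the third,
$$\mathbb E_\pi[(\mathcal LF)^2]=\mathcal E+\sum_S\sum_{e\ne f}\pi(S+e+f)\Delta^2+\sum_S\sum_{e,f}\big(1-\rho_S(e,f)\big)\frac{\pi(S+e)D_e\;\pi(S+f)D_f}{\pi(S)} .$$
The last sum is nonnegative by Step 1, so $\mathbb E_\pi[(\mathcal LF)^2]\ge\mathcal E$. If $-\mathcal LF=\gamma F$ with $\gamma>0$ and $F\neq0$, this reads $\gamma^2\ge\gamma$. Hence $\gamma\ge1$. ∎

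### A.3 Proof of Lemma 3 (simulating the chain)

Consider the following task. We are given an independent set $S$ and a list of $m$ items. For each item $e$ in turn, we must report $\tau_e(S)$. We are then told whether to add $e$ to $S$, remove it, or do nothing. We show that $O((k+m)\log(2k))$ queries suffice.

**Reduction to minimum-cost bases.** Give item $f$ cost $0$ if $f\in S$, and cost $u_f$ otherwise. The minimum cost of a basis is $\int_0^1(k-r(S\cup U_t))\,dt$. Setting the cost of $e$ to zero lowers this by exactly $\tau_e(S)$. So it is enough to track the minimum cost as the costs of listed items change.

Split the list into batches of at most $k$ items. Within a batch, restrict the matroid to $B_0$, the set $S$ at the start of the batch, and the items of the batch. This leaves at most $3k$ items. It does not change the minimum cost, since every other item is spanned by items of $B_0$ that cost no more.

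**Recursion.** A call receives a minor of $M$ and a segment of the batch, whose items form a set $Q$. Ties in cost are broken by index.

1. Run the greedy algorithm on $Q$ first, and then on the other items by increasing cost. A selected item outside $Q$ belongs to the minimum-cost basis whatever the costs on $Q$ are. Contract these items and record their cost. The rank is now at most $|Q|$.
2. Run the greedy algorithm on the remaining items outside $Q$. A rejected item is never in the minimum-cost basis. Delete these items. At most $2|Q|$ items remain.
3. Recurse on the first half of the segment, and then on the second half with the updated costs.

A segment of length one leaves at most two items and is handled directly. A query to a minor is one query to $M$, because the contracted set is independent. Each level of the recursion uses $O(k)$ queries, which proves the bound.

**Applications.** Taking $S=\emptyset$ and listing all items gives the $x_e$.

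To run the chain, propose each item $e$ at the times of a Poisson process of rate $x_e/s$. Give every proposal, and every initial item, an independent exponential lifetime of mean 1. List all proposal and expiry events in $[0,T]$ in advance. Their expected number is at most $k+2TX/s$.

Accept a proposal of $e$ with probability $\min\{1/\zeta,\tau_e(S)/s\}\cdot s/x_e$. This is at most 1 by Lemma 1(a), and it is zero when $e\in S$. Remove an item when its lifetime ends, and ignore the expiry of a rejected proposal. The resulting process has exactly the required rates. ∎

### A.4 Proof of Theorem 1(a)

**Good labels.** The function
$$\ln\nu_s(S)=\sum_{f\in C(S)}\max\{\ln\zeta,\ \ln s-\ln u_f\}$$
is convex and nondecreasing in $\ln s$, with slope at most $k$. So is $\ln Z(s)$.

Let $v_j=\ln Z(a_j)-\ln Z(a_j2^{-1/N_j})$ be the drop in the first step of phase $j$. By convexity,
$$v_j\le\frac1{N_j}\ln\frac{Z(2a_j)}{Z(a_j)}\le\frac1{N_j}\min\Big\{k,\ \ln\frac{Z(2a_j)}{Z_\star}\Big\}.$$
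Lemma 1(c) gives $\mathbb Ev_j\le2k\min\{1,a_jH\}/N_j\le\varepsilon^2/(10^5J)$. Also $s_N\le\varepsilon/(400kH)$. By Lemma 1 and Markov's inequality, with probability at least $0.96$,
$$X\le100kH,\qquad 0\le\ln\frac{Z(s_N)}{Z_\star}\le\frac\varepsilon4,\qquad \sum_jv_j\le\frac{\varepsilon^2}{1000}.\tag{2}$$
Fix labels satisfying (2).

**One step.** Write $\pi_i=\pi_{s_i}$, $w_i=\pi_{i+1}/\pi_i$ and $m_i=\mathbb E_{\pi_i}[w_i^2]\ge1$. If step $i$ lies in phase $j$, monotonicity and convexity give $w_i\le Z(s_i)/Z(s_{i+1})\le e^{v_j}\le2$.

Put $s'=s_{i+1}^2/s_i$. Convexity also gives $\nu_{s_{i+1}}^2\le\nu_{s_i}\nu_{s'}$, and therefore
$$m_i\le\frac{Z(s_i)\,Z(s')}{Z(s_{i+1})^2}.$$
Over phase $j$, the product of these bounds telescopes to $e^{v_j}\,Z(a_{j+1}2^{-1/N_j})/Z(a_{j+1})\le e^{v_j}$. Hence $\prod_im_i\le e^{\varepsilon^2/1000}$.

**Variance.** Suppose for now that $S_0\sim\pi_0$. Let $R_i=\prod_{l<i}w_l(S_l)$. By induction and stationarity, $\mathbb E[R_i\mathbf 1[S_i=S]]=\pi_i(S)$. In particular $\mathbb ER_N=1$.

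Define $h_i(S)=\mathbb E[R_i^2\mathbf 1[S_i=S]]/\pi_i(S)$. Let $\mathcal P_i$ be the time-$T$ transition operator of the chain for $\pi_i$. By reversibility,
$$h_0=1,\qquad h_{i+1}=\mathcal P_{i+1}(h_iw_i).$$
Let $\alpha_i=\mathbb ER_i^2$ and $\beta_i$ be the mean and standard deviation of $h_i$ under $\pi_i$. We claim that
$$\beta_i\le6e^{-T},\qquad \alpha_i\le(1+24\,ie^{-T})\prod_{l<i}m_l .$$
Both hold for $i=0$. If they hold for $i$, then $\mathbb E_{\pi_i}[h_i^2]=\alpha_i^2+\beta_i^2\le4$. It follows that
$$\mathbb E_{\pi_{i+1}}[(h_iw_i)^2]=\mathbb E_{\pi_i}[h_i^2w_i^3]\le32,$$
so Lemma 2 gives $\beta_{i+1}\le6e^{-T}$. Moreover $\alpha_{i+1}=\mathbb E_{\pi_i}[h_iw_i^2]\le\alpha_im_i+4\beta_i$. This completes the induction.

By the choice of $T$, we get $\mathrm{Var}\,R_N=\alpha_N-1\le\varepsilon^2/400$. Chebyshev's inequality gives $|R_N-1|\le\varepsilon/4$ with probability at least $0.96$.

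**Accuracy.** Lemma 1(a) and $x_e\le1$ give $1/\pi_0(\emptyset)\le(1+1/s_0)^n\le e^{\varepsilon/100}$. So starting from $\emptyset$ instead of $\pi_0$ changes any probability by at most $0.01$. The output is $\hat Z=\pi_0(\emptyset)\,Z(s_N)\,R_N$. With probability at least $0.91$ overall,
$$|\ln\hat Z-\ln Z_\star|\le\varepsilon/100+\varepsilon/4+\varepsilon/3<\varepsilon .$$

**Cost.** Line 1 takes $O(n\log(2k))$ queries. The labels of $C(S_i)$ are found with $k$ queries by completing $S_i$ greedily from $B_0$, because $B_0\cap U_t$ spans $U_t$.

For $j<J$ we have $a_j>\varepsilon/(400kH)$, so the ceiling in $N_j$ costs at most a factor of 2. By Lemma 3, the expected cost of phase $j$ is
$$O\big(N_j(k+TX/a_j)\log(2k)\big)=O\big(Jk\varepsilon^{-2}(k+TXH)\log(2k)\big).\tag{3}$$
There are $J$ phases, $X\le100kH$, and $J,T,H=O(\log(n/\varepsilon))$. This gives the stated bound in expectation. Stopping at 100 times that bound makes it a worst-case bound, and adds $0.01$ to the failure probability. ∎

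**Forests.** In a graphic matroid, each minor in A.3 can be stored as a graph without isolated vertices. A recursive call then consists of two runs of Kruskal's algorithm and a contraction, and takes time nearly linear in its number of edges. Proposals are drawn by binary search in the prefix sums of the $x_e$. So the running time is within logarithmic factors of the query bound. Taking $\zeta=1$ counts forests in time $\tilde O(|E|+|V|^2/\varepsilon^2)$.

### A.5 Proof of Corollary 1

Following [12], reveal $U_t$ on one of the $D$ bases at a time. If the items revealed so far have rank $k-c$, the next basis contains $c$ items that complete them to full rank. Each lies in $U_t$ with probability $t$, so the expected deficit shrinks by a factor $1-t$. Thus $U_t$ fails to span with probability at most $k(1-t)^D$.

Let $t$ be the least multiple of $1/n$ that is at least $\min\{1,\ln(100k)/D\}$. With probability at least $0.98$, $U_t$ spans and $|U_t|\le100nt=\tilde O(n/D)$. The scan for $B_0$ then stops inside $U_t$.

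Now replace every $x_e$ by the upper bound $\max_{f\in B_0}u_f\le t$. The chain is unchanged, and $X=\tilde O(n/D)$. Since $k\le n/D$, (3) and Markov's inequality bound the queries and proposals by $\tilde O(nk/(D\varepsilon^2))$. Only scanned or proposed items appear in queries. The total failure probability stays below $1/4$. ∎

## B Proofs for the matroid lower bound

### B.1 Proof of Proposition 1

By [6], the down-up walk on the bases of a rank-$d$ matroid mixes to within $\delta$ in $O(d\log(d/\delta))$ steps from any start. Apply this to the dual of $M$, starting from the complement of a greedy basis.

In terms of $M$, a step adds a uniform item $e$ outside the current basis $B$, and removes a uniform item of the unique circuit in $B+e$. To find that item, order $B+e$ at random and locate the shortest dependent prefix by binary search. Its last item is uniform on the circuit. ∎

### B.2 Proof of Lemma 4

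Group the $b$-subsets of $[2b]$ by their sum modulo $2b$, and let $\mathcal C$ be a largest group. Then
$$|\mathcal C|\ge\frac1{2b}\binom{2b}{b}\ge\frac{4^b}{2b(2b+1)}\ge\frac{4^b}{6b^2}.$$
Swapping one item changes the sum, so a set of size $b-1$ lies in at most one member of $\mathcal C$. In particular, some $b$-set is not in $\mathcal H$.

The only nontrivial case of the augmentation axiom is $|I|=b-1$ and $|I'|=b$ with $I'\notin\mathcal H$. If $I\subset I'$ there is nothing to prove. Otherwise $I'\setminus I$ has at least two items, and at most one of them extends $I$ to a member of $\mathcal H$. ∎

### B.3 Proof of Theorem 1(b)

**The term $n$.** Let $M_0$ have coloops $1,\dots,k$ and $n-k$ loops. Obtain $M_1$ by making a uniformly random loop $e^*$ parallel to item 1. This multiplies $Z_\star$ by $(2+\zeta)/(1+\zeta)\ge3/2>e^{2\varepsilon}$.

A query $S$ has different answers in the two matroids only if $S\setminus[k]=\{e^*\}$. So $q$ queries distinguish them with advantage at most $q/(n-k)$. An estimator has advantage at least $1/2$, and hence $q\ge n/4$.

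**The hard distribution.** We may assume that $k/\varepsilon$ exceeds a large constant, since otherwise the second term is $O(1)$. Set
$$b=\lceil2\log_2(k/\varepsilon)\rceil,\qquad g=\lfloor k/b\rfloor,\qquad \theta=36b^2\varepsilon/g .$$
The hypothesis $2^{-k/8}\le\varepsilon\le1/5$ forces $k\ge19$ and $b\le2\log_2k+k/4+1\le k$. Thus $g\ge k/(2b)$, and
$$\varepsilon/k\le\theta\le72b^3\varepsilon/k\le1/4 .$$

Fix $p\in\{1/2,\ 1/2+\theta\}$. For each $j\in[g]$, form $\mathcal H_j$ by including each member of $\mathcal C$ independently with probability $p$. Let $M$ be the direct sum of the $g$ matroids from Lemma 4, together with $k-gb$ coloops and $n-k-gb\geq0$ loops. It has rank $k$, and
$$Z_\star=(1+\zeta)^{k-gb}\prod_{j=1}^g\big(A-|\mathcal H_j|\big),\qquad A=\sum_{i\le b}\binom{2b}{i}\zeta^{b-i}\le4^b .$$

**An estimate reveals $p$.** Since $|\mathcal C|\ge(k/\varepsilon)^4/(6b^2)$, Hoeffding's inequality shows that every ratio $|\mathcal H_j|/|\mathcal C|$ is within $\theta/4$ of $p$, except with probability
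$$2g\,e^{-|\mathcal C|\theta^2/8}\le2k\,e^{-(k/\varepsilon)^2/(48b^2)}\le0.01 .$$
On this event, the possible values of $\ln Z_\star$ for the two choices of $p$ are separated by at least
$$g\cdot\frac\theta2\cdot\frac{|\mathcal C|}{4^b}\ge\frac{g\theta}{12b^2}=3\varepsilon .$$
An $\varepsilon$-estimator therefore identifies $p$ with probability at least $0.74$.

**A query reveals few coins.** A query that contains a loop, or more than $b$ items of some summand, is dependent regardless of the coins.

For any other query, consider the summands that it meets in a member of $\mathcal C$. Inspect the corresponding coins one at a time, and stop at the first set that lies in its $\mathcal H_j$. This determines the answer. When $p=1/2$, each coin not seen before stops the inspection with probability $1/2$. So $q$ queries inspect at most $2q$ distinct coins in expectation.

Consider the transcript consisting of the algorithm's randomness and the inspected coins. By the chain rule, the relative entropy of its law under $p=1/2$ with respect to its law under $p=1/2+\theta$ is at most
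$$2q\cdot\Big(-\tfrac12\ln(1-4\theta^2)\Big)\le8q\theta^2 .$$
The two laws have total variation distance at least $0.48$. Pinsker's inequality gives
$$q\ge0.05/\theta^2=\Omega\big(k^2/(\varepsilon^2b^6)\big).\qquad∎$$

## C Correctness and efficiency of Algorithm 2

Assume that $\mathbf 0\preceq\mathbf R\preceq\lambda\mathbf I$ and $\lambda\le1/16$. Both $\hat{\mathbf L}$ and $\mathbf R$ are dominated by $\mathbf L$, so
$$\ell=\mathrm{tr}\,\mathbf K+\mathrm{tr}\,\mathbf R\le d_{\rm eff}(\hat{\mathbf L})+2d_{\rm eff}(\mathbf R)\le3k,\qquad \ell/m\le\lambda .$$

Let $\mathbf A$ and $\mathbf B$ have columns $\mathbf a_i$ and $\mathbf b_i$. Their ranges are orthogonal, $\|\mathbf A\|\le1$ and $\|\mathbf B\|^2\le\lambda$. Also $\mathbf X=\mathbf A\mathbf B^\top+\mathbf B\mathbf A^\top+\mathbf B\mathbf B^\top$.

The block of $\mathbf I+\mathbf X$ on the range of $\mathbf A$ is the identity. Taking its Schur complement, and using $\mathbf I-\mathbf K=(\mathbf I+\hat{\mathbf L})^{-1}$,
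$$\det(\mathbf I+\mathbf X)=\det\big(\mathbf I+\mathbf B(\mathbf I-\mathbf K)\mathbf B^\top\big)=\det\big(\mathbf I+(\mathbf I+\hat{\mathbf L})^{-1}\mathbf R\big)=\frac{\det(\mathbf I+\mathbf L)}{\det(\mathbf I+\hat{\mathbf L})}.$$
The same block structure gives
$$\mathrm{tr}\,\mathbf X=\mathrm{tr}\,\mathbf R,\qquad \|\mathbf X\|\le2\sqrt\lambda\le\tfrac12,\qquad \|\mathbf X\|_F^2=2\,\mathrm{tr}(\mathbf K\mathbf R)+\mathrm{tr}\,\mathbf R^2\le2\lambda\ell .\tag{4}$$

### C.1 Proof of Lemma 5

The mean is correct because $\mathbb E\mathbf Y=\mathbf X$ and the sketches are independent. The trace depends only on the inner products between vectors in cyclically adjacent sketches. These take $pm^2$ entries of $\mathbf L$, and the trace is then a product of $2m\times2m$ matrices.

Since $\mathbf a_i\perp\mathbf b_i$,
$$\mathbf X_i^2=\|\mathbf b_i\|^2(\mathbf a_i+\mathbf b_i)(\mathbf a_i+\mathbf b_i)^\top+\|\mathbf a_i\|^2\mathbf b_i\mathbf b_i^\top\preceq2\ell_i(\mathbf a_i\mathbf a_i^\top+\mathbf b_i\mathbf b_i^\top).$$
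Therefore
$$\mathbb E\mathbf Y^2\preceq\mathbf X^2+\frac\ell m\sum_i\frac{\mathbf X_i^2}{\ell_i}\preceq\mathbf X^2+2\lambda(\mathbf A\mathbf A^\top+\mathbf B\mathbf B^\top).$$
By (4), this matrix has norm at most $6\lambda$ and trace at most $4\lambda\ell$. Taking expectations one factor at a time,
$$\mathbb E\|\mathbf Y_2\cdots\mathbf Y_p\|_F^2\le4\lambda\ell\,(6\lambda)^{p-2}.\tag{5}$$

For a fixed matrix $\mathbf W$, we have $\mathrm{tr}(\mathbf X_i\mathbf W)=\mathbf b_i^\top\mathbf W(\mathbf a_i+\mathbf b_i)+\mathbf a_i^\top\mathbf W\mathbf b_i$. Its square is at most $2\ell_i(\|\mathbf W^\top\mathbf b_i\|^2+\|\mathbf W\mathbf b_i\|^2)$. Hence
$$\mathrm{Var}\,\mathrm{tr}(\mathbf Y\mathbf W)\le\frac{2\ell}m\big(\|\mathbf W^\top\mathbf B\|_F^2+\|\mathbf W\mathbf B\|_F^2\big)\le4\lambda^2\|\mathbf W\|_F^2 .\tag{6}$$

By the Efron–Stein inequality and cyclicity of the trace,
$$\mathrm{Var}\,\mathrm{tr}(\mathbf Y_1\cdots\mathbf Y_p)\le p\,\mathbb E\,\mathrm{Var}\big[\mathrm{tr}(\mathbf Y_1\cdots\mathbf Y_p)\mid\mathbf Y_2,\dots,\mathbf Y_p\big].$$
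By (5) and (6), this is at most $16p\ell\lambda^3(6\lambda)^{p-2}$. Finally, $\ell\le3k$. ∎

### C.2 Proof of Theorem 2 (upper bound)

We have $d_{\rm eff}(\mathbf L/\lambda)\le k/\lambda$. So Proposition 2 succeeds with probability $0.99$ using $\tilde O(nk/\lambda)$ entries, and we stop if it exceeds this budget.

By (4), truncating the series for $\ln\det(\mathbf I+\mathbf X)$ after $P$ terms causes an error of at most $\|\mathbf X\|_F^2\,2^{2-P}\le\varepsilon/2$. Lemma 5 gives
$$\mathrm{Var}\,\Gamma\le\sum_{p\ge2}\frac{48k\lambda^3}{p}\Big(\frac38\Big)^{p-2}\le40k\lambda^3 .$$
So $\bar\Gamma$ is within $\varepsilon/2$ of its mean with probability at least $0.9$, and the output has error at most $\varepsilon$.

The number of entries read is
$$\tilde O\big(nk/\lambda+k^2/\lambda^2+k^3\lambda/\varepsilon^2\big).$$
By the choice of $\lambda$, the first and third terms are $O(nk+k^2\sqrt n/\varepsilon)$. The second is at most the first when $k/\lambda\le n$. When $k/\lambda>n$, the algorithm reads $n^2\le nk/\lambda$ entries. No entry needs to be read twice, so $n^2$ is always an upper bound as well. ∎

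## D Proofs for the kernel lower bound

### D.1 Proof of Lemma 6

Call an item *fresh* while it is unmatched and has appeared in fewer than $G/2$ questions. Given the history and all other classes, the class of a fresh item is uniform on more than $G/2$ values.

A question involving a fresh item is therefore answered yes with probability at most $2/G$. Such questions match at most $4q/G$ items in expectation. Every other matched item has appeared in at least $G/2$ questions, and there are at most $4q/G$ of those. ∎

### D.2 Proof of Theorem 2 (lower bound)

Draw classes as in Lemma 6, and let each item be *active* or *inactive*, independently of the classes. Set $\mathbf L_{ii}=\sigma$. For $i\ne j$, set $\mathbf L_{ij}=\sigma$ if both items are active and $c_i=c_j$, and $\mathbf L_{ij}=0$ otherwise. This matrix is PSD.

To answer a query, we first ask whether $c_i=c_j$, and inspect the states of the two items only if the answer is yes. So only the states of matched items are inspected.

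Activating an item whose class has $t$ other active items lowers $\ln\det(\mathbf I+\mathbf L)$ by
$$\delta(t)=\ln\frac{(1+\sigma)(1+\sigma t)}{1+\sigma(t+1)}=\ln\Big(1+\frac{\sigma^2t}{1+\sigma+\sigma t}\Big),$$
which increases with $t$. Suppose that an $\varepsilon$-estimator reads at most $q$ entries.

**The term $nk$.** If $k<20$, compare the zero matrix with one that has a single 1 at a random diagonal position. This gives $q=\Omega(n)=\Omega(nk)$.

Otherwise take $G=\lfloor k/10\rfloor$ and $\sigma=3$. Compare the kernel with all items active to the one where a single uniformly random item $i^*$ is inactive. Both have $d_{\rm eff}\le\mathrm{rank}\le G+1\le k$. With probability at least $1-e^{-9}$, the class of $i^*$ has another member. The log-determinants then differ by at least $\delta(1)=\ln(16/7)>2\varepsilon$.

Run the estimator on both kernels with the same randomness. Both outputs are accurate with probability at least $1/2$, so they differ with probability at least $1/2-e^{-9}$. But they can differ only if $i^*$ is matched in the all-active run, which is independent of $i^*$. By Lemma 6, this has probability at most $8q/(nG)$. Hence $q=\Omega(nk)$.

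**The term $k^2\sqrt n/\varepsilon$.** Set
$$G=\Big\lfloor\min\Big\{\frac n{1000},\ \frac{k^2}{200\,\varepsilon\sqrt n}\Big\}\Big\rfloor .$$
If $G<k$, the bound $\Omega(nk)$ already proves the theorem. So assume $G\ge k$. We show that $q>nG/1000$.

Take $\sigma=k/n$, so that $d_{\rm eff}(\mathbf L)\le\mathrm{tr}\,\mathbf L=k$. Make each item active by an independent fair coin, and suppose that $q\le nG/1000$.

Let $t_0=n/(8G)\ge125$. At the end of the run, call an item $i>n/2$ *free* if it is unmatched and its class contains at least $t_0$ active items $j\le n/2$. By a Chernoff bound, the second condition fails with probability at most $e^{-25}$. With Lemma 6, the expected number of non-free items $i>n/2$ is at most $0.01n$. So there are at least $n/4$ free items with probability at least $0.96$.

Condition on the algorithm's randomness, the classes, the states of the items $j\le n/2$, and all inspected states. These determine the output and the set of free items. Condition also on the states of the other non-free items. The states of the free items are still independent fair coins.

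Since $\sigma\le1/1000$ and $\sigma t_0\le1/8$, activating a free item lowers the log-determinant by at least
$$\delta(t_0)\ge\frac{k^2}{10nG}\ge\frac{20\varepsilon}{\sqrt n}.$$
Consider the family of sets of active free items for which the output is accurate. Their log-determinants lie in an interval of length $2\varepsilon$. So every chain in this family has at most $1+\sqrt n/10$ members.

By Erdős's theorem [28], a family of subsets of an $f$-element set whose chains have at most $c$ members has size at most $c\binom f{\lfloor f/2\rfloor}\le c\,2^f/\sqrt f$. With $f\ge n/4$ and $n\ge1000$, the output is accurate with conditional probability at most $2/\sqrt n+1/5<0.27$.

The overall success probability is then at most $0.31$, a contradiction. Therefore
$$q=\Omega(nk+nG)=\Omega\big(\min\{n^2,\ nk+k^2\sqrt n/\varepsilon\}\big).\qquad∎$$
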